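\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\DC}{\mathrel{\mathbf{DC}}}
\newcommand{\EC}{\mathrel{\mathbf{EC}}}
\newcommand{\PO}{\mathrel{\mathbf{PO}}}
\newcommand{\TPP}{\mathrel{\mathbf{TPP}}}
\newcommand{\NTPP}{\mathrel{\mathbf{NTPP}}}
\newcommand{\CH}{\mathit{CH}}

\title{Realizing atomic RCC8 networks without partial overlap by convex regions in four dimensions: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RCC8 is a calculus for stating how regions touch, overlap and contain one another. Schockaert and Li showed that every consistent atomic RCC8 network without partial overlap can be realized by convex regions in $\mathbb{R}^4$. We give a short and elementary proof of this theorem. The variables become the leaves of a binary tree, and the contact between two of them is represented by the cubic polynomial whose roots are these two leaves and their lowest common ancestor. We also determine, for every set of base relations, the number of dimensions needed to realize all consistent atomic networks over that set by convex regions. This recovers the classification of Schockaert and Li with one correction: for external connection, partial overlap and non-tangential parthood, where no finite bound was thought to exist, three dimensions suffice.
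\end{abstract}

\section{Introduction}

The calculus RCC8 \cite{RCC} describes a pair of regions by one of eight base relations. The regions may be disconnected ($\DC$), externally connected ($\EC$), partially overlapping ($\PO$) or equal, or either may be a tangential ($\TPP$) or non-tangential ($\NTPP$) proper part of the other. If regions can have any shape, a consistent network of such constraints is realizable in every dimension \cite{Renz}. In conceptual spaces, however, regions stand for categories and are expected to be convex \cite{GW}. The dimension then matters, and already in the plane it is computationally hard to decide whether a convex realization exists \cite{DGC}.

Schockaert and Li \cite{SL} asked how many dimensions are needed when only some of the base relations occur. Their central theorem is that four dimensions suffice for every consistent atomic network without $\PO$, such as the network of a taxonomy \cite[Propositions 16 and 17]{SL}.\footnote{All references to \cite{SL} are to its arXiv version.} Their proof normalizes the network in four ways and then studies nested Voronoi cells of points on the moment curve. It takes seven lemmas, two theorems on how the critical points of a polynomial move with its roots, and a limiting argument about angles between hyperplanes. We know of no other proof.

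This paper makes two contributions.
\begin{enumerate}
\item We prove the four-dimensional theorem in full from one explicit formula and two lemmas. One lemma thickens points into regions, and the other determines the sign of a cubic. No variables are added to the network, and only basic facts about convex hulls are used.
\item We obtain the required dimension for consistent atomic networks over each of the 31 fragments considered in \cite{SL}. In particular, a simpler example shows that four is optimal. For $\{\EC,\PO,\NTPP\}$ the required dimension is three, although it is stated to be unbounded in \cite[Corollary 13]{SL}.
\end{enumerate}
The paper \cite{SL} also revisits a bound from \cite{SL12} of a different kind, namely $n$ dimensions for $2n+1$ variables when $n\geq 2$. That bound is neither used nor reproved here.

Several ingredients are taken from \cite{SL}: a binary tree with a hyperplane for each branching, widely spaced parameters, convex hulls of one point per contact, and neighborhoods of growing size for $\NTPP$. Our cubic was suggested by the derivative of the quartic in their Lemma 1. What is new is to take the coefficients of the cubic as coordinates, and to enforce $\DC$ by a separate fourth coordinate. Polynomials with prescribed roots are the classical tool for cyclic polytopes \cite{Gale}, and lifting points to a parabola is equally standard. For graphs without any nesting, Evans et al.\ \cite{Evans} also build contact representations from exponentially spaced points, one per edge.

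Section \ref{secPrelim} fixes the notation and Section \ref{secOverview} states the results. Section \ref{secPoints} reduces the construction of regions to the placement of finitely many points. Section \ref{secFragments} then treats the fragments in order of dimension.

\section{Preliminaries}\label{secPrelim}

\subsection{The region connection calculus}

A \emph{region} is a non-empty subset of $\mathbb{R}^n$ which is the closure of its interior. Two regions are \emph{connected} if they meet, and they \emph{overlap} if their interiors meet. They are in relation $\DC$ if they are not connected, in relation $\EC$ if they are connected but do not overlap, and in relation $\PO$ if they overlap and neither contains the other. If $A\subsetneq B$, then $A\NTPP B$ when $A$ lies in the interior of $B$, and $A \TPP B$ otherwise.

An \emph{atomic network} $\Theta$ prescribes one base relation for each pair of distinct variables from a finite set $V$. A \emph{solution} assigns regions to the variables so that these relations hold, and $\Theta$ is \emph{consistent} if it has a solution. We identify variables that are required to be equal, so that equality does not occur. Inverse relations are always tacitly allowed. The convex hull is denoted by $\CH$.

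Let $\Theta$ be consistent and atomic. We apply the terms above to variables as $\Theta$ prescribes. Write $u\ll v$ for $u\NTPP v$, and $u\preceq v$ if $u=v$, $u\TPP v$ or $u\ll v$. Put $D(v)=\{a\in V \mid a\preceq v\}$. The following facts can be read off from any solution.
\begin{itemize}
\item[(F1)] The relation $\preceq$ is a partial order. Each of $u\preceq w\ll v$ and $u\ll w\preceq v$ implies $u\ll v$.
\item[(F2)] Let $a\preceq u$ and $b\preceq v$. If $a$ and $b$ are connected, so are $u$ and $v$. If $a$ and $b$ overlap, so do $u$ and $v$.
\item[(F3)] If $a\ll u$ and $a$ is connected to $b$, then $u$ overlaps $b$.
\end{itemize}
These facts summarize the RCC8 composition table, and conversely an atomic network which respects that table is consistent \cite{RN}. We need the converse only to see that our counterexamples are consistent.

\subsection{The tree of a network without partial overlap}\label{secTree}

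Suppose that $\PO$ does not occur in $\Theta$, so that overlapping variables are comparable under $\preceq$. By (F2), the sets $D(u)$ and $D(v)$ are disjoint unless $u$ and $v$ overlap, in which case they are nested. Hence there is a binary tree whose leaves are the variables and in which every $D(v)$ is the set of leaves of the subtree at some node. To obtain it, order the sets $D(v)$, the singletons and $V$ by inclusion, and break up the nodes with more than two children.

List the nodes so that each comes after its left subtree and before its right subtree, and \emph{identify them, in this order, with the numbers} $4,4^2,4^3,\dots$. The nodes of any subtree are consecutive in this list. We write $a\wedge b$ for the lowest common ancestor of $a$ and $b$, with $a\wedge a=a$.

If $u$ and $v$ do not overlap, some node $y$ has $D(u)$ in one of its two subtrees and $D(v)$ in the other. We say that $y$ \emph{splits} $u$ and $v$, and we choose the names so that $D(u)$ is on the left.

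\section{Overview of the results}\label{secOverview}

Our main aim is a new proof of the following theorem of Schockaert and Li.

\begin{theorem}\label{thmMain}
Every consistent atomic RCC8 network without $\PO$ has a solution consisting of convex polytopes in $\mathbb{R}^4$.
\end{theorem}

The whole proof consists of Lemma \ref{lemPoints} and Section \ref{secMain}, which can be read right after it. The other parts of Section \ref{secFragments} complete the classification.

\begin{theorem}\label{thmTable}
Let $\mathcal{R}$ be a non-empty subset of $\{\DC,\EC,\PO,\TPP,\NTPP\}$. Table \ref{tab} gives the least $n\geq 1$ such that every consistent atomic network over $\mathcal{R}$ has a convex solution in $\mathbb{R}^n$, where $\infty$ means that no such $n$ exists.
\end{theorem}

\begin{table}[ht]
\centering
\caption{Dimensions needed when $\mathcal{R}$ consists of the relations in the row and column headings. The starred entry differs from \cite{SL}.}\label{tab}
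\medskip
\begin{tabular}{l|cccc}
 & none & $\TPP$ & $\NTPP$ & $\TPP$, $\NTPP$\\ \hline
none & -- & 1 & 1 & 2\\
$\DC$ & 1 & 2 & 1 & 2\\
$\EC$ & 2 & 2 & 2 & 2\\
$\PO$ & 1 & 2 & 2 & 2\\
$\DC$, $\EC$ & 3 & 4 & 3 & 4\\
$\DC$, $\PO$ & 3 & $\infty$ & $\infty$ & $\infty$\\
$\EC$, $\PO$ & 3 & $\infty$ & $3^*$ & $\infty$\\
$\DC$, $\EC$, $\PO$ & 3 & $\infty$ & $\infty$ & $\infty$
\end{tabular}
\end{table}

Enlarging $\mathcal{R}$ cannot decrease the required dimension, and a convex solution can be moved up one dimension by taking products with $\mathbb{R}$. Theorem \ref{thmTable} therefore follows from Theorem \ref{thmMain} and Propositions \ref{prop1D}--\ref{propRadon}.

\section{From points to convex regions}\label{secPoints}

Let $\Theta$ be a consistent atomic network. A \emph{link} is a set $e=\{a,b\}$ of variables, called its \emph{ends}, such that $a=b$, $a\EC b$ or $a\PO b$. A link with $a\EC b$ is a \emph{contact}. Let $L(v)$ be the set of links with an end in $D(v)$. A link in $L(v)$ is \emph{inner} for $v$ if it is not a contact, or if it has an end $a\ll v$. The links in $L(v)$ will become points of the region of $v$, and the inner ones will become interior points.

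\begin{lemma}\label{lemPoints}
Let a point $p_e\in\mathbb{R}^n$ be given for each link $e$. Write $p_v$ for $p_{\{v\}}$ and put $K(v)=\CH\{p_e\mid e\in L(v)\}$. Assume the following.
\begin{itemize}
\item[(C1)] No $p_v$ lies in the convex hull of the points of the other links.
\item[(C2)] If $u\EC v$, some affine function $h$ satisfies $h(p_e)\geq 0$ for $e\in L(u)$ and $h(p_e)\leq 0$ for $e\in L(v)$, with strict inequality when $e$ is inner for $u$ or $v$, respectively.
\item[(C3)] If $u\DC v$, then $K(u)\cap K(v)=\emptyset$.
\end{itemize}
Then $\Theta$ has a solution consisting of convex polytopes in $\mathbb{R}^n$.
\end{lemma}

\begin{proof}
For $e\in L(v)$, let $r(e,v)$ be the number of variables $w\ll v$ with $e\in L(w)$, increased by one if $e$ is not a contact. By (F1), $r(e,v)>0$ exactly when $e$ is inner for $v$. For $\varepsilon>0$ let $Q=[-\varepsilon,\varepsilon]^n$ and
\[
S(v)=\CH\bigcup_{e\in L(v)}\bigl(p_e+r(e,v)\,Q\bigr).
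\]
This polytope contains a cube around $p_v$, so it is a region. It shrinks to $K(v)$ as $\varepsilon\to0$. We show that $S$ is a solution when $\varepsilon$ is small.

If $u\preceq v$, then $L(u)\subseteq L(v)$ and $r(e,u)\leq r(e,v)$ by (F1), so $S(u)\subseteq S(v)$. Otherwise $\{u\}\notin L(v)$, so $p_u\notin K(v)$ by (C1), and hence $p_u\notin S(v)$. Thus $S(u)\subseteq S(v)$ if and only if $u\preceq v$. What remains to be checked depends on the relation.
\begin{itemize}
\item If $u\DC v$, the polytopes are disjoint by (C3).
\item If $u\EC v$, both contain $p_{\{u,v\}}$. By (C2), $h\geq0$ on $S(u)$ and $h\leq 0$ on $S(v)$. Since $h(p_u)>0>h(p_v)$, the function $h$ is not constant, so the interiors are disjoint.
\item If $u\PO v$, both contain a cube around $p_{\{u,v\}}$.
\item If $u\NTPP v$, then $r(e,u)<r(e,v)$ for every $e\in L(u)$, because $w=u$ is counted only on the right. So $S(u)$ is the convex hull of a subset of the interior of $S(v)$, and it lies in that interior.
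\item If $u\TPP v$, then $r(\{u\},u)=r(\{u\},v)=1$ by (F1). By (C1), some linear function is strictly larger at $p_u$ than at the point of every other link. Its maximum over $S(v)$ is attained in $p_u+Q\subseteq S(u)$. So $S(u)$ contains a boundary point of $S(v)$.\qedhere
\end{itemize}
\end{proof}

\section{Restricting the set of base relations}\label{secFragments}

\subsection{Fragments realizable in $\mathbb{R}$}

The arguments of this subsection come from \cite{SL}.

\begin{lemma}\label{lemNest}
Let $\mathcal{R}\subseteq\{\DC,\EC\}$. If all consistent atomic networks over $\mathcal{R}$ are realizable by convex polytopes in $\mathbb{R}^n$, then so are those over $\mathcal{R}\cup\{\NTPP\}$.
\end{lemma}

\begin{proof}
The $\preceq$-maximal variables form a network over $\mathcal{R}$, which we realize first. Every other variable $a$ satisfies $a\ll v$ for a unique maximal $v$, and by (F3) it is disconnected from all variables outside $D(v)$. By induction on the number of variables, realize each $D(v)\setminus\{v\}$, and put a scaled copy of the result in the interior of the polytope of $v$.
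\end{proof}

\begin{proposition}\label{prop1D}
Consistent atomic networks over $\{\PO\}$, over $\{\TPP\}$ and over $\{\DC,\NTPP\}$ can be realized by intervals.
\end{proposition}

\begin{proof}
For $m$ variables and $1\leq i\leq m$, use $[i,m+i]$ in the first case. In the second case the variables form a chain, and we use $[0,i]$. In the third, apply Lemma \ref{lemNest} to disjoint intervals.
\end{proof}

\subsection{Fragments realizable in $\mathbb{R}^2$}

\subsubsection{Lower bounds}

\begin{proposition}
Each of $\{\EC\}$, $\{\DC,\TPP\}$, $\{\TPP,\NTPP\}$, $\{\PO,\TPP\}$ and $\{\PO,\NTPP\}$ admits a consistent atomic network which cannot be realized by intervals.
\end{proposition}

\begin{proof}
We recall the examples of \cite{SL}. Three intervals cannot be pairwise externally connected. An interval has at most two endpoints, so it cannot have three pairwise disconnected tangential proper parts.

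Next take a chain $a_1\preceq a_2\preceq a_3\preceq a_4$ with $a_1\NTPP a_4$ and all other pairs in relation $\TPP$. An endpoint shared by $a_1$ and $a_3$, and an endpoint shared by $a_2$ and $a_4$, are both common endpoints of the distinct intervals $a_2$ and $a_3$. So they coincide, contradicting $a_1\NTPP a_4$.

Finally, for distinct $i,j\in\{1,2,3\}$ make $a_i$ a proper part of $b_j$, of the available kind, and put all other pairs in relation $\PO$. Some interval $a_k$ lies in the convex hull of the other two intervals $a_i$. Hence it lies in $b_k$, contradicting $a_k\PO b_k$.
\end{proof}

\subsubsection{Upper bounds}

Here and in Section \ref{sec3D} we use the following consequence of (F3):
\begin{equation}\label{eqThin}
\text{if $\DC$ does not occur and $u\EC v$, then there is no $a\ll u$.}
\end{equation}

\begin{proposition}
A consistent atomic network which uses at most one of $\DC$, $\EC$ and $\PO$ can be realized by convex polygons.
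\end{proposition}

\begin{proof}
We apply Lemma \ref{lemPoints}. If neither $\DC$ nor $\EC$ occurs, only (C1) is required, and distinct points on a parabola will do.

Otherwise $\PO$ does not occur, and we use the tree. Put $p_a=(a,a^2)$ and place all contacts at the origin, so that (C1) holds. If $y$ splits $u$ and $v$, let $h(\xi_1,\xi_2)=y\xi_1-\xi_2$. Then $h(p_a)=a(y-a)$ is positive for $a\in D(u)$ and negative for $a\in D(v)$, while $h$ vanishes at the contacts. If $\EC$ does not occur, there are no contacts and (C3) follows. If $\DC$ does not occur, no contact is inner for $u$ or $v$ by \eqref{eqThin}, and (C2) follows.
\end{proof}

\subsection{Fragments realizable in $\mathbb{R}^3$}\label{sec3D}

\subsubsection{Lower bounds}

By the van Kampen--Flores theorem \cite[Section 5.1]{Mat}, for every continuous map of the complete graph $K_5$ into the plane, there are two edges without a common vertex whose images meet. The following consequence goes back to Sinden \cite{Sinden}.

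\begin{lemma}\label{lemK5}
A plane does not contain convex sets $A_i$ $(1\leq i\leq5)$ and $B_{ij}$ $(1\leq i<j\leq5)$ such that each $B_{ij}$ meets $A_i$ and $A_j$, while all other pairs of these sets are disjoint.
\end{lemma}

\begin{proof}
Draw the vertex $i$ of $K_5$ in $A_i$, and the edge $ij$ as a polygonal path in $A_i\cup B_{ij}\cup A_j$. Edges without a common vertex would then be disjoint.
\end{proof}

\begin{proposition}
Each of $\{\DC,\EC\}$, $\{\DC,\PO\}$ and $\{\EC,\PO\}$ admits a consistent atomic network without a convex solution in the plane.
\end{proposition}

\begin{proof}
Take variables $a_i$ and $b_{ij}$, indexed as in Lemma \ref{lemK5}. In the first case, relate $b_{ij}$ to $a_i$ and $a_j$ by $\EC$, and all other pairs by $\DC$. Call this network $\Psi$; Lemma \ref{lemK5} applies to its regions. In the other two cases, relate $b_{ij}$ to $a_i$ and $a_j$ by $\PO$, use the remaining relation for all other pairs, and apply the lemma to the interiors.
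\end{proof}

\subsubsection{Upper bounds}

\begin{proposition}\label{prop3D}
Consistent atomic networks over $\{\DC,\EC,\PO\}$, over $\{\EC,\PO,\NTPP\}$ and over $\{\DC,\EC,\NTPP\}$ can be realized by convex polytopes in $\mathbb{R}^3$.
\end{proposition}

\begin{proof}
The third case follows from the first by Lemma \ref{lemNest}. In the first two cases, identify the variables with distinct real numbers and attach to the links the monic quartics
\[
g_{\{a,b\}}(t)=(t-a)^2(t-b)^2\quad(a\neq b),\qquad g_{\{a\}}(t)=(t-a)^4+\lambda_a(t-a)^2,
\]
where $\lambda_a\geq0$. Each $g_e$ vanishes at the ends of $e$ and is positive elsewhere. Let $p_e$ consist of the coefficients of $t$, $t^2$ and $t^3$ in $g_e$. For any variables $u\neq v$, the difference $g_e(v)-g_e(u)$ is an affine function $h$ of $p_e$. It is positive if $e$ contains $u$ but not $v$, negative if $e$ contains $v$ but not $u$, and zero if $e=\{u,v\}$. In particular, $p_u\neq p_v$.

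As $\lambda_a$ grows, $p_a$ moves along a ray. We can therefore put all the points $p_a$ on one large sphere which has the remaining points strictly inside it. This gives (C1).

If $u$ and $v$ do not overlap, neither has a proper part: this is trivial in the first case and is \eqref{eqThin} in the second. So $L(u)$ and $L(v)$ consist of the links which contain $u$ and $v$, respectively. The set $\{u,v\}$ is a link only if $u\EC v$, and then it is inner for neither variable. Hence $h$ gives (C2) and (C3), and Lemma \ref{lemPoints} applies.
\end{proof}

\subsection{Fragments realizable in $\mathbb{R}^4$}

\subsubsection{Lower bounds}

As in \cite[Proposition 15]{SL}, we force a planar obstruction into the common boundary of two regions. Lemma \ref{lemK5} already supplies one.

\begin{proposition}
Some consistent atomic network over $\{\DC,\EC,\TPP\}$ cannot be realized by convex regions in $\mathbb{R}^3$.
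\end{proposition}

\begin{proof}
Extend $\Psi$ by two variables $a$ and $b$ with
\[
a\EC b,\qquad a_i\TPP a,\qquad a_i\EC b,\qquad b_{ij}\TPP b,\qquad b_{ij}\EC a.
\]
In a convex solution in $\mathbb{R}^3$, some plane $H$ separates the regions of $a$ and $b$. Every point common to some $a_k$ and some $b_{ij}$ lies in $H$. The intersections of these fifteen regions with $H$ thus contradict Lemma \ref{lemK5}.
\end{proof}

\subsubsection{Upper bounds}\label{secMain}

Let $\Theta$ be a consistent atomic network without $\PO$, with its tree numbered by powers of $4$ as in Section \ref{secTree}. Every link is a singleton or a contact. For a link $e=\{a,b\}$, possibly with $a=b$, define
\begin{gather*}
f_e(t)=(t-a)\bigl(t-(a\wedge b)\bigr)(t-b)=t^3-\alpha_et^2+\beta_et-\gamma_e,\\
p_e=(\alpha_e,\ \beta_e,\ \gamma_e,\ \alpha_e^2)\in\mathbb{R}^4.
\end{gather*}
The first three coordinates will keep apart the interiors of regions which must not overlap. The fourth will remove unwanted contacts. We say that $e$ \emph{crosses} an internal node $y$ if $a\wedge b=y$, that is, if $e$ has one end in each subtree of $y$.

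\begin{lemma}\label{lemSign}
Let the link $e$ have an end $a$ below the internal node $y$. If $e$ crosses $y$, then $f_e(y)=0$. Otherwise $f_e(y)$ is non-zero and has the sign of $y-a$.
\end{lemma}

\begin{proof}
Let $e=\{a,b\}$ and $x=a\wedge b$. The case $x=y$ is clear, so let $x\neq y$. If $b$ is below $y$, then $a$, $b$ and $x$ lie in the same subtree of $y$. If not, then $y$ and $b$ lie in opposite subtrees of $x$, so $x$ is between $y$ and $b$. Either way $(y-x)(y-b)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmMain}]
We verify the three conditions of Lemma \ref{lemPoints}.

\emph{Condition (C1).} The number $\alpha_e$ is the sum of the three roots of $f_e$, which are powers of $4$. Its digits in base $4$ determine these roots, of which the least and the greatest are the ends of $e$. The projections $(\alpha_e,\alpha_e^2)$ are therefore distinct points of a parabola, and none lies in the convex hull of the others.

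\emph{Condition (C2).} Let $u$ and $v$ be variables which do not overlap, and let $y$ split them, with $D(u)$ on the left. The value $f_e(y)$ is an affine function $h$ of $p_e$. By Lemma \ref{lemSign}, $h(p_e)\geq0$ for $e\in L(u)$ and $h(p_e)\leq0$ for $e\in L(v)$, with equality exactly when $e$ crosses $y$.

It remains to see that inner links do not cross $y$. This is clear for singletons. Let $\{a,b\}$ be a contact with $a\ll u$. By (F3), $b$ overlaps $u$, so the two are comparable. We cannot have $u\preceq b$, as $a\EC b$. Hence both ends are in $D(u)$, and the link does not cross $y$. The same argument applies to $v$.

\emph{Condition (C3).} Now suppose in addition that $u\DC v$. The function $h$ vanishes on $K(u)\cap K(v)$. A point of this intersection is thus a convex combination of the points of links in $L(u)$ that cross $y$, and likewise for $L(v)$. So it suffices to separate these two sets of points strictly.

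Let $c$ and $d$ be the least and the greatest element of $D(v)$, so that $D(v)$ is the set of leaves in $[c,d]$. Let $e=\{a,b\}$ cross $y$, with $a<y<b$. Then $\alpha_e=a+y+b$, whence
\[
b<\alpha_e<4b.
\]
If $e\in L(v)$, then $b\in D(v)$, and so $c<\alpha_e<4d$. If $e\in L(u)$, then $a\in D(u)$, and $b\notin D(v)$ by (F2), because $u\DC v$. As all nodes are powers of $4$, either $4b\leq c$ or $b\geq4d$, and so $\alpha_e<c$ or $\alpha_e>4d$. Consequently
\[
(\alpha_e-c)(\alpha_e-4d)=\alpha_e^2-(c+4d)\,\alpha_e+4cd
\]
is negative for the crossing links in $L(v)$ and positive for those in $L(u)$. It is an affine function of $p_e$, so it gives the required separation.
\end{proof}

\begin{remark}
In \cite{SL}, the relation $\NTPP$ is added afterwards, by analogy with the argument of Lemma \ref{lemNest}. That argument does not apply directly to constraints such as $a\TPP b$, $b\TPP c$, $a\NTPP c$, where $a$ cannot be placed independently of $b$. The proof above needs no separate step for them.
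\end{remark}

\subsection{Fragments for which no dimension suffices}

We follow \cite[Proposition 19]{SL} in using Radon's theorem, by which any $n+2$ points of $\mathbb{R}^n$ can be divided into two sets whose convex hulls meet.

\begin{proposition}\label{propRadon}
For every $n$, each of $\{\DC,\PO,\TPP\}$, $\{\DC,\PO,\NTPP\}$ and $\{\EC,\PO,\TPP\}$ admits a consistent atomic network without a convex solution in $\mathbb{R}^n$.
\end{proposition}

\begin{proof}
Take a variable $v_I$ for each non-empty $I\subseteq\{1,\dots,n+2\}$. Relate $v_I$ to $v_J$ by the first relation of the fragment if $I\cap J=\emptyset$, by the third if $I\subsetneq J$, and by $\PO$ if the sets meet without being nested. Then (F1)--(F3) hold. Given a convex solution in $\mathbb{R}^n$, choose a point in the interior of each $v_{\{i\}}$. Since interiors are convex, Radon's theorem yields disjoint $I$ and $J$ for which $v_I$ and $v_J$ overlap, a contradiction.
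\end{proof}

\begin{remark}
In \cite[Corollary 13]{SL} this network is also used for $\{\EC,\PO,\NTPP\}$. There it is inconsistent: $v_{\{1\}}\NTPP v_{\{1,2\}}$ holds and both variables are externally connected to $v_{\{3\}}$, which violates (F3). By Proposition \ref{prop3D}, no other network can take its place.
\end{remark}

\begin{remark}
The calculus RCC5 merges $\DC$ with $\EC$, and $\TPP$ with $\NTPP$. Its classification is obtained from Table \ref{tab} by reading the merged relations as $\DC$ and $\NTPP$. Indeed, this refinement of a consistent atomic RCC5 network satisfies (F1)--(F3), and the lower bounds concerned use only inclusions and interiors.
\end{remark}

\section{Conclusions}

For consistent atomic networks without partial overlap, the four dimensions have a simple explanation. Three of them hold the coefficients of a cubic, whose signs follow the paths from the root of a binary tree to two given leaves. The fourth lets a hyperplane single out an interval of leaves, which keeps disconnected regions apart. The passage from points to regions in Lemma \ref{lemPoints} holds for all consistent atomic networks, so it may also help in bounding the dimension in terms of other parameters.

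\end{document}
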